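\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\AVaR}{\operatorname{AV@R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rs}{\mathcal{R}_{\sigma}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Spectral Risk Measures:\\ A Short Proof of the Infimum-Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Pichler writes the spectral risk of a bounded loss as an infimum, over real-valued functions, of an expectation plus a penalty involving the convex conjugate. We give a short proof which rests on the monotonicity of the quantile function and of the spectrum. It needs no duality theorem, no rearrangement inequality and no property of the Average Value-at-Risk. A single construction covers all integrable losses and all spectra, bounded or not, on any probability space. For losses of finite risk we also determine when the infimum is attained.
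\end{abstract}

\section{Introduction}

Spectral risk measures go back to Acerbi \cite{Acerbi}. They average the quantiles of a loss $Y$ against a non-decreasing density $\sigma$, and they are coherent in the sense of Artzner et al.\ \cite{ADEH}. The best known example is the Average Value-at-Risk, which owes its role in optimization to the minimization formula of Rockafellar and Uryasev \cite{RU} (cf.\ also Pflug \cite{Pflug}). The main result of Pichler's \emph{Spectral Risk Measures, With Adaptions For Stochastic Optimization} \cite{P12} carries this formula over to every spectrum: for bounded $Y$,
\[
\Rs(Y)=\inf_{f\colon\R\to\R}\ \E f(Y)+\int_0^1 f^*\bigl(\sigma(u)\bigr)\dd u .
\]
This identity has since been applied to Markov decision processes \cite{BG} and to reinforcement learning \cite{MK}.

We know of two routes to it in the literature. The original proof (\cite[Section~4]{P12}, and again in \cite{P13a}) takes one inequality from a supremum-representation, which relies on the Hardy--Littlewood inequality. For the other it writes $\Rs$ as a mixture of Average Values-at-Risk in the manner of Kusuoka \cite{Kusuoka}, inserts the Rockafellar--Uryasev minimizer at each level, applies Fubini's theorem, and differentiates the resulting function in order to find its conjugate. This computation is repeated in \cite[Appendix~A]{MK}, and \cite[Proposition~2.6]{BG} relies on it for bounded spectra. The second route combines Kantorovich duality with the optimality of the monotone coupling; cf.\ Bonalli, Bonnet-Weill and Pfeiffer \cite[Proposition~2.3]{BBP}. For an unbounded spectrum both routes require a further step to arrive at functions which are finite on all of $\R$. The function of the first route is then infinite beyond the essential supremum of $Y$, while those of the second are defined on the support of $Y$ only.

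The proof given here dispenses with all of these tools. We raise the quantile function slightly, so that it tends to infinity, and prescribe the slope of $f$ along it. Both inequalities are then pointwise statements on the unit interval, and it remains to integrate them.

Some of the ingredients are classical. Integrating a monotone relation in order to obtain equality in Young's inequality is an idea of Young \cite{Young}. Its general form, for functions which may take the value $+\infty$, is in Rockafellar \cite[Section~24]{Rock}, and \cite{RR} discusses it for quantile functions. The slope $\sigma\circ F_Y$ of the optimal function appears near the end of Pichler's proof, and the easy inequality is argued essentially as below in \cite{BG}. Our contribution is to take the slope as the starting point and to combine it with the raised quantile function. This keeps $f$ finite and gives the whole theorem without a distinction of cases.

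Section~\ref{sec:srm} fixes the notation, and Section~\ref{sec:inf} contains the theorem and its proof. Section~\ref{sec:opt}, on which the proof does not depend, treats the existence of minimizers.

\section{Spectral Risk Measures}\label{sec:srm}

Let $Y$ be an integrable random variable on a probability space $(\Omega,\Sigma,P)$, which may have atoms, and let $F_Y(y):=P(Y\le y)$. The \emph{quantile function}
\[
q(u):=F_Y^{-1}(u)=\inf\{y\colon F_Y(y)\ge u\}\qquad(0<u<1)
\]
is real-valued and non-decreasing. Under Lebesgue measure it has the same law as $Y$, because $q(u)\le y$ is equivalent to $u\le F_Y(y)$.

\begin{defn}[Spectral risk measure]
A \emph{spectrum} is a non-decreasing function $\sigma\colon(0,1)\to[0,\infty)$ with $\int_0^1\sigma(u)\dd u=1$. The associated \emph{spectral risk measure} is
\[
\Rs(Y):=\int_0^1 q(u)\,\sigma(u)\dd u .
\]
\end{defn}

The \emph{convex conjugate} of a Borel function $f\colon\R\to\R$ is $f^*(s):=\sup_{y\in\R}\bigl(ys-f(y)\bigr)$. As $q$ and $Y$ have the same law, the objective to be minimized is
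\begin{equation}\label{eq:J}
J(f):=\E f(Y)+\int_0^1 f^*\bigl(\sigma(u)\bigr)\dd u
=\int_0^1\Bigl[f\bigl(q(u)\bigr)+f^*\bigl(\sigma(u)\bigr)\Bigr]\dd u .
\end{equation}

\begin{rem}
Both $\Rs(Y)$ and $J(f)$ are well defined in $(-\infty,+\infty]$. Indeed, $q\sigma$ is integrable on $(0,\frac12]$, where $\sigma$ is bounded, and $q\sigma\ge q(\frac12)\,\sigma$ on $[\frac12,1)$. The function $f^*$ is lower semi-continuous and bounded from below by $-f(0)$. If $f^*\equiv+\infty$, then $J(f)$ is read as $+\infty$. Otherwise $f$ has an affine minorant, so that the negative part of $f(Y)$ is integrable.
\end{rem}

\section{Infimum-Representation of Spectral Risk Measures}\label{sec:inf}

For $Y\in L^\infty$ the following theorem and its corollary are due to Pichler \cite[Section~4]{P12}. We state them for $Y\in L^1$, as the proof is the same.

\begin{thm}[Representation as an infimum]\label{thm:main}
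For every spectrum $\sigma$ and every $Y\in L^1$,
\begin{equation}\label{eq:main}
\Rs(Y)=\inf_f\ \E f(Y)+\int_0^1 f^*\bigl(\sigma(u)\bigr)\dd u ,
\end{equation}
where $f$ ranges over all Borel functions $f\colon\R\to\R$. The infimum does not change if $f$ is required to be convex and non-decreasing.
\end{thm}

The penalty can be turned into a constraint.

\begin{cor}\label{cor:constraint}
Under the same assumptions,
\[
\Rs(Y)=\inf\Bigl\{\E f(Y)\colon\ f\colon\R\to\R\text{ Borel},\ \int_0^1 f^*\bigl(\sigma(u)\bigr)\dd u\le0\Bigr\}.
\]
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:constraint}]
A feasible $f$ satisfies $\E f(Y)\ge J(f)$. Conversely, let $f$ be any function with $J(f)<\infty$ and put $c:=\int_0^1f^*(\sigma(u))\dd u$. As $(f+c)^*=f^*-c$, the function $f+c$ is feasible, and its value is $J(f)$. So the infimum is the same as in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
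By the definition of $f^*$ we have $q(u)\sigma(u)\le f(q(u))+f^*(\sigma(u))$. Integrating over $u$ gives $\Rs(Y)\le J(f)$ for every $f$.

For the converse let $\varepsilon>0$. The function $\tau(u):=\int_u^1\sigma(v)\dd v$ has values in $(0,1]$ and decreases to $0$ as $u\to1$. Hence
\[
r(u):=q(u)-\varepsilon\log\tau(u)\qquad(0<u<1)
\]
is non-decreasing and unbounded from above, and $r\ge q$. Define
\begin{equation}\label{eq:f}
g(t):=\inf\{\sigma(v)\colon r(v)>t\}\qquad\text{and}\qquad f(y):=\int_0^y g(t)\dd t .
\end{equation}
The set in \eqref{eq:f} is never empty, and it shrinks as $t$ grows. So $g$ is finite, non-negative and non-decreasing, and $f\colon\R\to\R$ is non-decreasing and convex.

Fix $u\in(0,1)$. If $t<r(u)$, then $g(t)\le\sigma(u)$, as one may take $v=u$. If $t\ge r(u)$, then $g(t)\ge\sigma(u)$, as $r(v)>t$ forces $v>u$. The function
\[
y\mapsto y\,\sigma(u)-f(y)=\int_0^y\bigl(\sigma(u)-g(t)\bigr)\dd t
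\]
is therefore largest at $y=r(u)$, and thus
\[
f^*\bigl(\sigma(u)\bigr)=r(u)\sigma(u)-f\bigl(r(u)\bigr)\le r(u)\sigma(u)-f\bigl(q(u)\bigr).
\]
Insert this in \eqref{eq:J} and substitute $s=\tau(u)$, $\mathrm{d}s=-\sigma(u)\dd u$, in the logarithmic term:
\[
J(f)\le\int_0^1 r(u)\sigma(u)\dd u=\Rs(Y)-\varepsilon\int_0^1\log s\dd s=\Rs(Y)+\varepsilon .\qedhere
\]
\end{proof}

\begin{rem}\label{rem:zero}
The only purpose of the term $-\varepsilon\log\tau$ is to keep $g$ finite. It is the quantile function of an unbounded loss with risk $\varepsilon$. That unbounded losses of finite risk exist for every spectrum is shown, by means of a step function, in \cite[Theorem~16]{P13b}.

If $Y$ is not essentially bounded from above, then $q$ is itself unbounded from above, and the proof works with $\varepsilon=0$. It also works with $\varepsilon=0$ if $\sigma$ is bounded, provided that the infimum of the empty set in \eqref{eq:f} is read as $\sup\sigma$. In both cases $f$ is a minimizer.
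\end{rem}

The formula of Rockafellar and Uryasev, on which the original proof is built, now follows as a special case. For $0<\alpha<1$ the Average Value-at-Risk $\AVaR_\alpha$ has the spectrum which equals $0$ on $(0,\alpha]$ and $\frac1{1-\alpha}$ on $(\alpha,1)$. With $\varepsilon=0$ the slope $g$ equals $0$ to the left of $q(\alpha)$, and $\frac1{1-\alpha}$ from there on. Additive constants do not affect $J$, so
\[
f_c(y):=c+\frac{(y-c)_+}{1-\alpha}
\]
is a minimizer for $c=q(\alpha)$. For every $c\in\R$ we have $f_c^*(s)=c(s-1)$ on $[0,\frac1{1-\alpha}]$, so that the penalty of $f_c$ vanishes. Hence
\[
\AVaR_\alpha(Y)=\min_{c\in\R}\ c+\frac1{1-\alpha}\E(Y-c)_+ .
\]

\section{Implications for Stochastic Optimization}\label{sec:opt}

\subsection*{Problem Formulation}

Suppose that each decision $x\in\mathbb X$ causes an integrable loss $Y_x$. By Theorem~\ref{thm:main}, for every spectrum,
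\begin{equation}\label{eq:joint}
\inf_{x\in\mathbb X}\Rs(Y_x)=\inf_{x\in\mathbb X,\ f}\ \E f(Y_x)+\int_0^1f^*\bigl(\sigma(u)\bigr)\dd u ,
\end{equation}
where $f\colon\R\to\R$ is convex and non-decreasing. This is the reformulation proposed in \cite[Section~5]{P12}. Although the two values agree, the problem on the right need not have a solution.

\subsection*{Existence of Minimizers}

\begin{prop}\label{prop:attain}
Let $Y\in L^1$ with $\Rs(Y)<\infty$. The infimum in \eqref{eq:main} is attained by a function $f\colon\R\to\R$ if and only if $\sigma$ is bounded or $Y$ is not essentially bounded from above.
\end{prop}

\begin{proof}
Each of the two conditions is sufficient by Remark~\ref{rem:zero}. Conversely, let $f$ be a minimizer and suppose that $Y\le b$ almost surely, so that $q\le b$. The non-negative function $f(q)+f^*(\sigma)-q\sigma$ has integral zero, hence it vanishes on a set $A\subset(0,1)$ of full measure. This means that
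\begin{equation}\label{eq:sub}
f(y)\ge f\bigl(q(u)\bigr)+\sigma(u)\bigl(y-q(u)\bigr)\qquad(u\in A,\ y\in\R).
\end{equation}
Fix $v\in A$ and let $u\in A$ with $u>v$. Applied at $v$ with $y=q(u)$, inequality \eqref{eq:sub} shows that $f(q(u))\ge f(q(v))$. Applied at $u$ with $y=b+1$, it then yields
\[
\sigma(u)\le f(b+1)-f\bigl(q(u)\bigr)\le f(b+1)-f\bigl(q(v)\bigr).
\]
As $u$ can be chosen arbitrarily close to $1$, the spectrum is bounded.
\end{proof}

\begin{rem}
For a bounded loss and an unbounded spectrum, such as $\sigma(u)=\frac1{2\sqrt{1-u}}$, no real-valued function is optimal. The $\varepsilon$ in the proof of Theorem~\ref{thm:main} therefore cannot be dropped in general. In this situation the optimal function $f_0$ of \cite{P12} takes the value $+\infty$; for $Y=0$, for example, $f_0(y)=y\cdot\sup\sigma$ for all $y>0$. By Theorem~\ref{thm:main} the representation is nevertheless correct as it is stated there, with real-valued functions.
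\end{rem}

\section{Summary}

For integrable losses and arbitrary spectra, the infimum-representation is obtained by integrating
\[
q\,\sigma\ \le\ f(q)+f^*(\sigma)\ \le\ (q-\varepsilon\log\tau)\,\sigma
\]
over the unit interval. The left inequality holds for every $f$, and the right one for the function defined in \eqref{eq:f}. If the risk is finite, then a real-valued minimizer exists unless the spectrum is unbounded and the loss is essentially bounded from above.

\end{document}
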